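# Pyramidal Width Beyond Cartesian Products: Minkowski Sums and Coupled Blocks in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The pyramidal width of a Cartesian product of polytopes is known exactly when the norm is a monotone function of norms on the factors. We extend this formula to every norm and to the vertex sums of arbitrary polytopes. Up to the condition numbers of the summands, the width of such a sum is determined by the separation of their normal fans. For two summands this is a sharp law of cosines, whose right-angle case is the product formula. We then couple the blocks of a product through bounded integer constraints, and show that the width drops by at most a factor independent of the numbers of blocks and constraints, provided that chains of interacting constraints have bounded length. These results yield linear rates for the Away Frank-Wolfe algorithm, including a corrected rate for the polytope intersection problem.

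## 1 Introduction

Frank-Wolfe (FW) methods minimize a convex function over a polytope $\mathcal X$ that they access through a linear minimization oracle,
$$u\mapsto \arg\min_{x\in\mathcal X}\langle u,x\rangle. \tag{LMO}$$
On smooth, strongly convex objectives, the Away Frank-Wolfe (AFW) algorithm [GM86] converges linearly. Its rate is governed by the ratio between the diameter of $\mathcal X$ and its *pyramidal width* $\delta_{\mathcal X}$ [LJ15, PR19]. This width is difficult to evaluate, so rules that derive it from simpler pieces are valuable.

Iommazzo, Martínez-Rubio, Criado, Wirth and Pokutta [IMC+25, Theorem 4.5] found such a rule. In the Euclidean norm,
$$\delta_{\mathcal P\times\mathcal Q}=\frac{\delta_{\mathcal P}\,\delta_{\mathcal Q}}{\sqrt{\delta_{\mathcal P}^2+\delta_{\mathcal Q}^2}}. \tag{1}$$
The strongest extension we know is due to Peña and Wirth [PW26, Theorem 3.1]. If $\|x\|=N(\|x^1\|,\dots,\|x^k\|)$ for a monotone norm $N$ with dual $N^*$, then
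$$1/\delta_{\mathcal P_1\times\dots\times\mathcal P_k}=N^*(1/\delta_{\mathcal P_1},\dots,1/\delta_{\mathcal P_k}). \tag{2}$$

Both results require that the norm treat the blocks separately, that the blocks occupy independent subspaces, and that they be chosen freely. Applications violate each requirement. A Hessian norm mixes the blocks, the distance between two polytopes depends on their Minkowski difference, and shared budgets tie blocks together. We determine what survives when each requirement is dropped.

**Contributions**

- We give an exact formula for the pyramidal width of a sum of vertex sets, in every norm and every relative position (Theorem 4.3). It contains (1) and (2). The tool is a convex body, independent of the norm, whose radius is the reciprocal of the width.
- We bound this width from both sides in terms of the summands and one separation quantity (Theorem 4.6). For two summands whose normal fans are separated by an angle $\theta\le\pi/2$, the lower bound gives
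$$\delta_{\mathcal P+\mathcal Q}\ \ge\ \frac{\delta_{\mathcal P}\delta_{\mathcal Q}\sin\theta}{\sqrt{\delta_{\mathcal P}^2+\delta_{\mathcal Q}^2+2\delta_{\mathcal P}\delta_{\mathcal Q}\cos\theta}}.$$
- We show that a product keeps its width, up to a constant factor and in every norm, under bounded integer constraints on labels recorded by the blocks, if the constraints form no long chain (Theorem 4.9). No description of the facets of the resulting polytope is needed. Long chains can cause an exponential loss.
- We derive linear rates for AFW. For the polytope intersection problem, the rate involves the relative position of the polytopes, and we prove that it must.

## 2 Other related work

**Polytope condition numbers.** Peña and Rodríguez [PR19] identified the pyramidal width with the facial distance. Peña and Wirth [PW26] also prove (2) for widths localized at a face, which we do not treat, and they give bounds from facet descriptions and under invertible linear maps. The largest ratio of width to diameter is determined in [DMPW26]. At the other extreme, 0/1 polytopes can have exponentially small width [AV97, DOPP24]. Gupta [Gup26] lists as open a bound on the width of the set of vertex differences of two polytopes. Corollary 4.7 provides one.

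**Error bounds and angles.** Rates for a strongly convex function composed with a linear map are usually expressed through Hoffman-type constants [BS17, GP21], and angles between faces control alternating projections [NJJ14]. Our separation quantity belongs to this family.

**Block-structured integer programs.** The proof of Theorem 4.9 uses two known techniques: decomposition by the Steinitz lemma [EHK18] (see also [KPW20]), and pruning of equivalent subtrees [GO18]. Its central step replaces an objective by one with small coefficients and the same minimizers. This is in the spirit of Frank and Tardos [FT87], but our coefficients do not grow with the dimension.

**FW variants for products.** The works [BRZ24, Gar26] exploit product structure using other algorithms. Our results concern the condition number itself.

## 3 Notation and Preliminaries

The norm $\|\cdot\|$ is arbitrary unless stated otherwise. Polytopes have at least two vertices. We write $\mathcal V_{\mathcal P}$ for the vertex set of $\mathcal P$ and $D_{\mathcal P}$ for its diameter.

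For a finite set $V$, let $E_V=\operatorname{span}(V-V)$. We give $E_V^*$ the norm $\|\cdot\|_*$ dual to the restriction of $\|\cdot\|$ to $E_V$. Functionals on larger spaces act by restriction. For $u\in E_V^*$ and $t\ge0$, put
$$\operatorname{gap}_u(v)=\max_{w\in V}\langle u,w-v\rangle,\qquad \operatorname{cap}_V(u,t)=\{v\in V:\operatorname{gap}_u(v)\le t\}.$$
Let $E_V(u,t)$ be the span of the differences of points of $\operatorname{cap}_V(u,t)$. In particular, $E_V(u,0)$ is the direction space of the face that maximizes $u$.

**Definition 3.1 (Pyramidal width [PR19]).** For a finite set $V$ with $|V|\ge2$,
$$\delta_V=\min_F\ \operatorname{dist}\big(F,\operatorname{conv}(V\setminus F)\big),$$
where $F$ ranges over the nonempty proper faces of $\operatorname{conv}V$. For a polytope, $\delta_{\mathcal P}=\delta_{\mathcal V_{\mathcal P}}$.

Given polytopes $\mathcal P_1,\dots,\mathcal P_k$, we abbreviate the associated objects by $\mathcal V_i$, $E_i$, $E_i(u,t)$, $\delta_i$ and $D_i$.

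**Definition 3.2 (Strong convexity and smoothness).** A differentiable function $f$ is $\mu$-strongly convex and $L$-smooth on a convex set if, for all $x,y$ in the set,
$$\tfrac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2 .$$

## 4 Conditioning of Sums and Coupled Products, and Convergence

We first characterize the pyramidal width without reference to faces. We then treat sums and coupled products, and finish with convergence rates. Proofs not given here are in Appendix A.

**Definition 4.1 (Cap body).** Let $S_V=\{u\in E_V^*:E_V(u,1)=E_V\}$ be the set of functionals whose cap of height one affinely spans $V$. The *cap body* of $V$ is $K_V=\operatorname{conv}S_V$.

Neither set depends on the norm.

**Lemma 4.2 (Cap formula).** *Let $V$ be finite with $|V|\ge2$.*

1. *$1/\delta_V=\max_{u\in S_V}\|u\|_*=\max_{u\in K_V}\|u\|_*$.*
2. *For each $u\in E_V^*$ there is $e\in K_V$ with $\operatorname{cap}_V(u,1)\subseteq\operatorname{cap}_V(u-e,0)$.*
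3. *For each nonempty face $F$ of $\operatorname{conv}V$, some affine function vanishes on $F$, is at least $1$ on $V\setminus F$, and has a linear part of norm at most $1/\delta_V$.*

Thus the pyramidal width is the least height of a cap that contains an affine basis. This resembles the directional definition in [LJ15], but it involves neither faces nor a feasibility condition on the direction. Part 3 is the dual form of the affine pyramidal width of [IMC+25].

Now let $\mathcal P_1,\dots,\mathcal P_k$ lie in a common space, and put
$$\mathcal M=\mathcal P_1+\dots+\mathcal P_k,\qquad V=\mathcal V_1+\dots+\mathcal V_k,\qquad E=E_1+\dots+E_k .$$
The width $\delta_V$ governs AFW over the product when the objective depends on $\sum_i x^i$. Since $V\supseteq\mathcal V_{\mathcal M}$, we have $\delta_V\le\delta_{\mathcal M}$.

**Theorem 4.3 (Pyramidal width of a sum).** *In every norm,*
$$\delta_V=\min\Big\{t>0:\ \sum_{i=1}^kE_i(u,t)=E\ \text{ for some }u\in E^*\text{ with }\|u\|_*=1\Big\}.$$
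*Moreover, $S_V=\{u:\sum_iE_i(u,1)=E\}$.*

At most $\dim E$ subspaces are needed to span $E$. Hence, however large $k$ is, $\delta_V$ equals the least width of a sum of at most $\dim E$ of the sets $\mathcal V_i$ whose spaces $E_i$ span $E$. A Cartesian product is the case in which the $E_i$ are independent.

**Corollary 4.4 (Products in every norm).** *Let $\mathcal P=\prod_i\mathcal P_i$. Then $K_{\mathcal V_{\mathcal P}}=\prod_iK_{\mathcal V_i}$. For every norm on the product space,*
$$1/\delta_{\mathcal P}=\max\big\{\|(u_1,\dots,u_k)\|_*:\ u_i\in K_{\mathcal V_i}\big\}.$$

**Proof.** Here $E=\bigoplus_iE_i$ and $V=\mathcal V_{\mathcal P}$. The subspaces $E_i(u,1)\subseteq E_i$ span $E$ exactly when each equals $E_i$. So $S_V=\prod_iS_{\mathcal V_i}$. Take convex hulls and apply Lemma 4.2. ∎

For the norms in (2), the dual norm is $N^*(\|u_1\|_*,\dots,\|u_k\|_*)$. It is monotone in each argument, so (1) and (2) follow.

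In other norms, the shape of the cap bodies matters. For example, $K_{\{0,1\}}=[-1,1]$. Therefore, in the norm $\sqrt{x^\top Qx}$ with $Q\succ0$, the unit cube has
$$\delta^{-2}=\max_{s\in\{\pm1\}^k}s^\top Q^{-1}s.$$
Combining (2) with the bound for invertible maps in [PW26, Corollary 5.2] only places this value between $k/\lambda_{\max}(Q)$ and $k/\lambda_{\min}(Q)$.

We next separate the conditioning of the summands from their relative position.

**Definition 4.5 (Separation of normal fans).** A tuple $(\nu_1,\dots,\nu_k)$ of elements of $E^*$ is *spanning* if $\sum_iE_i(\nu_i,0)=E$. For weights $a_i>0$, let
$$\Theta(a_1,\dots,a_k)=\min\Big\{\max_i a_i\|u-\nu_i\|_*:\ \|u\|_*=1,\ (\nu_i)\text{ spanning}\Big\}.$$

The spanning tuples form a finite union of products of closed normal cones. So the minimum exists, and it depends on the polytopes only through their normal fans.

**Theorem 4.6 (Two-sided bound for sums).** *In every norm,*
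$$\Theta(\delta_1,\dots,\delta_k)\le\delta_V\le\Theta(D_1,\dots,D_k),\qquad \delta_V\le\delta_{\mathcal M}\le D_{\mathcal M}\,\Theta(1,\dots,1).$$

The two bounds on $\delta_V$ differ by a factor of at most $\max_iD_i/\delta_i$, whatever the value of $k$. For two Euclidean summands, $\Theta$ reduces to a single angle. Put
$$H_\theta(a,b)=\frac{ab\sin\theta}{\sqrt{a^2+b^2+2ab\cos\theta}}.$$

**Corollary 4.7 (Law of cosines).** *Let $k=2$ and let the norm be Euclidean. Let $\theta$ be the least angle between nonzero vectors $\nu_1,\nu_2\in E$ that form a spanning pair. If $\theta\le\pi/2$, then*
$$H_\theta(\delta_1,\delta_2)\le\delta_V\le H_\theta(D_1,D_2),\qquad \delta_V\le\delta_{\mathcal M}\le D_{\mathcal M}\sin(\theta/2).$$
*If $\theta>\pi/2$ or no such pair exists, then $\delta_V\ge H_{\pi/2}(\delta_1,\delta_2)$.*

Segments have $\delta_i=D_i$, so both bounds on $\delta_V$ are attained for all lengths and all $\theta\in(0,\pi/2]$. Orthogonal summands have $\theta=\pi/2$, and the lower bound is then the right-hand side of (1).

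We now turn to blocks that cannot be chosen freely.

**Definition 4.8 (Coupled product).** Let $\mathcal P=\prod_i\mathcal P_i$, and let $m,\Delta\ge1$ be integers. Each constraint $c$ in a finite set $\mathcal C$ consists of maps $\phi_i^c:\mathcal V_i\to\{0,\dots,\Delta\}^m$ and bounds $\underline b^c,\overline b^c\in\mathbb Z^m$. The *coupled product* is $\mathcal R=\operatorname{conv}W$, where
$$W=\Big\{v\in\mathcal V_{\mathcal P}:\ \underline b^c\le\sum_i\phi_i^c(v^i)\le\overline b^c\ \text{ for all }c\in\mathcal C\Big\}.$$
Block $i$ *enters* $c$ if $\phi_i^c$ is not constant. The *coupling graph* has node set $\mathcal C$, and two constraints are adjacent if some block enters both. The *label* of $v\in\mathcal V_i$ is $\phi_i(v)=(\phi_i^c(v))_{c\in\mathcal C}$. Block $i$ *records its label* if the indicator function of each level set of $\phi_i$ extends to an affine function on $\mathcal P_i$.

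A simplex records every label. Any other block records its label if, for example, the label is determined by one binary coordinate or by a one-hot group of coordinates.

**Theorem 4.9 (Pyramidal width of a coupled product).** *For all $\ell,m,\Delta\ge1$ there is a constant $C=C(\ell,m,\Delta)$ with the following property. Suppose that $|W|\ge2$, that every block records its label, and that every path in the coupling graph has at most $\ell$ nodes. Then, in every norm,*
$$\delta_{\mathcal R}\ge\delta_{\mathcal P}/C .$$
*For $\ell=1$ one can take $C=2(g+1)^{g^2}+3$, where $g=(2m\Delta+1)^m$.*

The constant is very large. However, it does not depend on $k$, on $|\mathcal C|$, on the right-hand sides, on the norm, or on the blocks and their dimensions. In the Euclidean norm, the order $k^{-1/2}\min_i\delta_i$ established for products in [IMC+25] therefore persists.

When the blocks are segments, the theorem covers the integer hull of any binary program with bounded coefficients and bounded dual treedepth, because a graph of treedepth $h$ has no path with $2^h$ nodes. Such a hull in $\mathbb R^k$ has width $\Omega(k^{-1/2})$, the same order as the cube.

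**Proposition 4.10 (Both hypotheses are needed).** *Let the norm be Euclidean.*

1. *For every $\ell\ge1$ there is a coupled product of $2\ell+2$ unit segments, with $m=16$ and $\Delta=1$, whose coupling graph is a path with $\ell$ nodes and for which $\delta_{\mathcal R}/\delta_{\mathcal P}\le2^{-\ell}\sqrt{2\ell+2}$.*
2. *If labels need not be recorded, $\delta_{\mathcal R}/\delta_{\mathcal P}$ can be arbitrarily small with $k=\ell=m=1$ and $\Delta=2$.*

### 4.1 Linear Convergence

Our width bounds can be inserted into the standard analysis of AFW [LJ15, PR19, GP21]. We reproduce that analysis in the appendix for an arbitrary norm. The algorithm and its step sizes are recalled in Appendix B.

**Proposition 4.11 (Linear rates over sums and coupled products).** *Let $f(x)=\tilde f(Ax)$, where $A$ is linear and not constant on the polytope $\mathcal X$, and $\tilde f$ is $\mu$-strongly convex and $L$-smooth on $A\mathcal X$. Let $D\ge D_{A\mathcal X}$ and $0<\alpha\le\delta_{A\mathcal V_{\mathcal X}}$. For $0<\varepsilon<f(x_0)-f^*$, AFW finds an $\varepsilon$-minimizer within*
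$$\Big\lceil\frac{8LD^2}{\mu\alpha^2}\log\frac{f(x_0)-f^*}{\varepsilon}\Big\rceil$$
*iterations. In particular, one can take*

1. *$\alpha=\Theta(\delta_1,\dots,\delta_k)$ if $\mathcal X=\prod_i\mathcal P_i$ and $Ax=\sum_ix^i$;*
2. *$\alpha=\delta_{\mathcal P}/C(\ell,m,\Delta)$ if $\mathcal X=\mathcal R$ is as in Theorem 4.9 and $A$ is the identity.*

## 5 The approximate feasibility problem

To find a common point of $\mathcal P_1,\dots,\mathcal P_k\subset\mathbb R^n$, the approach of [IMC+25] minimizes
$$f(x)=\frac1{2k}\sum_{i<j}\|x^i-x^j\|^2=\tfrac12\|\Pi x\|^2\quad\text{over }\mathcal P=\prod_i\mathcal P_i. \tag{3}$$
Norms in this section are Euclidean, and $\Pi$ is the orthogonal projector onto $\{x:\sum_ix^i=0\}$. We assume that $\Pi\mathcal P$ has full dimension in this subspace. This holds if all $\mathcal P_i$ are $n$-dimensional.

Let $\tau$ be the largest number in $(0,1]$ such that
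$$\Big\|\sum_i\nu^i\Big\|\ge\tau\Big(\sum_i\|\nu^i\|^2\Big)^{1/2}$$
whenever the subspaces $E_i(\nu^i,0)^\perp\subseteq\mathbb R^n$ are linearly independent. It exists because $\nu^i\in E_i(\nu^i,0)^\perp$ and only finitely many such subspaces occur.

**Proposition 5.1 (Rate for polytope intersection).** *With line search or Euclidean short steps, AFW finds an $\varepsilon$-minimizer of (3) within*
$$\Big\lceil\frac{32}{\tau^2}\Big(\sum_iD_i^2\Big)\Big(\sum_i\frac1{\delta_i}\Big)^2\log\frac{f(x_0)-f^*}{\varepsilon}\Big\rceil$$
*iterations, for every $0<\varepsilon<f(x_0)-f^*$.*

Propositions 4.8 and 5.1 in the May 2025 version of [IMC+25] together give a rate with no dependence on relative position. That argument passes from the Polyak-Łojasiewicz inequality to quadratic growth with the same constant. This step is valid without constraints, but it fails over $\mathcal P$, as the next result shows. Formula (1) is not affected.

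**Proposition 5.2 (The factor $\tau^{-2}$ is necessary).** *Let $a,b\in\mathbb R^2$ be unit vectors at angle $\theta\in(0,\pi/2]$. Let $\mathcal P_1=[0,a]$, $\mathcal P_2=[0,b]$ and $x_0=(a,b)$. Then $\delta_i=D_i=1$, $f^*=0$ and $\tau^2=1-\cos\theta$. AFW with Euclidean short steps needs at least $1/(2\tau^2)$ iterations to reach $f(x_t)\le f(x_0)/4$.*

## 6 Conclusion

The product formula for the pyramidal width follows from an identity between cap bodies that involves no norm. For general sums, the only additional quantity needed is the separation of the normal fans. Under bounded integer constraints on recorded labels, the width is preserved up to a constant when chains of constraints are short, and it can decay exponentially with their length. We have not optimized $C(\ell,m,\Delta)$, and its true growth remains open.

## A Proofs

### A.1 The cap formula

**Proof of Lemma 4.2.** We first show that $\|u\|_*\le1/\delta_V$ for $u\in S_V$, using the minimal mass transfer argument of [PR19].

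Let $\lambda$ be the uniform distribution on $U=\operatorname{cap}_V(u,1)$. Its barycenter $x$ lies in the relative interior of $\operatorname{conv}V$, since $U$ affinely spans $V$. Choose a unit vector $d\in E_V$ with $\langle u,d\rangle=\|u\|_*$, and $s>0$ with $x+sd\in\operatorname{conv}V$.

Among the distributions on $V$ with barycenter $x+sd$, let $\lambda'$ minimize $\|\lambda'-\lambda\|_1$. Write $\lambda'-\lambda=\rho(\alpha-\beta)$, where $\rho>0$ and $\alpha,\beta$ are distributions with disjoint supports. Let $p,q$ be their barycenters. Then $\beta$ is supported on $U$, and $p-q=(s/\rho)d$.

Let $F$ be the face containing $p$ in its relative interior. The point $p$ is the barycenter of a distribution $\alpha'$ that is positive on all of $V\cap F$. Since $\lambda-\rho\beta\ge0$, the vector $\lambda+\rho(\alpha'-\beta)$ is a distribution with barycenter $x+sd$. If the support of $\beta$ met $F$, then $\|\alpha'-\beta\|_1<2$, contradicting minimality. So $F$ is proper and $q\in\operatorname{conv}(V\setminus F)$. As $q\in\operatorname{conv}U$,
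$$\|u\|_*\,\delta_V\le\|u\|_*\|p-q\|=\langle u,p-q\rangle\le1 .$$
By convexity, the same norm bound holds on $K_V$.

For part 2, let $u$ be arbitrary and let $U=\operatorname{cap}_V(u,1)$. The function $a_0=1-\operatorname{gap}_u$ is affine. Put $\omega=\max(a_0,0):V\to[0,1]$, and consider the polyhedron
$$\mathcal H=\{a\text{ affine on }\operatorname{aff}V:\ a\le\omega\text{ on }V,\ \ a=\omega\text{ on }U\}.$$
It contains $a_0$ and contains no line. If $a$ is a vertex of $\mathcal H$, the points where $a=\omega$ affinely span $V$. At these points $a\ge0$, while $a\le1$ on all of $V$. Hence the linear part of $a$ lies in $S_V$.

By the Minkowski-Weyl theorem, $a_0=\bar a+r$, where $\bar a$ is a convex combination of vertices of $\mathcal H$ and $r$ is a recession direction. The linear part $e$ of $\bar a$ lies in $K_V$. The function $r$ has linear part $u-e$, is nonpositive on $V$, and vanishes on $U$. This proves part 2.

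For part 3, take $u$ with gap $0$ on $V\cap F$ and gap greater than $1$ on $V\setminus F$. Then $U=V\cap F$ and $\omega$ is its indicator. Since $\bar a\in\mathcal H$, the function $1-\bar a$ has the required properties.

Finally, apply this to a face $F$ and points $p\in F$, $q\in\operatorname{conv}(V\setminus F)$ that attain $\delta_V$. We get $1\le\bar a(p)-\bar a(q)\le\|e\|_*\delta_V$. So some element of $K_V$, and hence some element of $S_V$, has norm at least $1/\delta_V$. This completes part 1. ∎

### A.2 Minkowski sums

**Proof of Theorem 4.3.** The gap of $v_1+\dots+v_k$ in $V$ is the sum of the gaps of the $v_i$ in $\mathcal V_i$, which are nonnegative. Thus $\operatorname{cap}_V(u,t)\subseteq\sum_i\operatorname{cap}_{\mathcal V_i}(u,t)$. Conversely, by fixing a maximizer of $u$ in every summand but the $i$-th, we see that $\operatorname{cap}_V(u,t)$ contains a translate of $\operatorname{cap}_{\mathcal V_i}(u,t)$. Therefore
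$$E_V(u,t)=\sum_iE_i(u,t).$$
The case $t=1$ describes $S_V$. For $t>0$, the condition $E_V(u,t)=E$ means that $u/t\in S_V$. The formula now follows from Lemma 4.2(1). ∎

**Proof of Theorem 4.6.** Take $u\in S_V$ with $\|u\|_*=1/\delta_V$. Lemma 4.2, applied to $\mathcal V_i$, gives $e_i\in E_i^*$ with
$$\|e_i\|_*\le1/\delta_i,\qquad E_i(u,1)\subseteq E_i(u-e_i,0).$$
Extend $e_i$ to $E$ with the same norm, by Hahn-Banach. By Theorem 4.3, the tuple $\nu_i=\delta_V(u-e_i)$ is spanning. The functional $\delta_Vu$ has norm one, and $\delta_i\|\delta_Vu-\nu_i\|_*\le\delta_V$. Hence $\Theta(\delta_1,\dots,\delta_k)\le\delta_V$.

For the upper bounds, let $\|u\|_*=1$ and let $(\nu_i)$ be spanning. If $v$ maximizes $\nu_i$ over a polytope $\mathcal Q$ whose direction space lies in $E$, then for all $w\in\mathcal Q$,
$$\langle u,w-v\rangle\le\langle u-\nu_i,w-v\rangle\le D_{\mathcal Q}\|u-\nu_i\|_* . \tag{4}$$
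With $\mathcal Q=\mathcal P_i$, this gives $E_i(\nu_i,0)\subseteq E_i(u,t)$ for $t=\max_iD_i\|u-\nu_i\|_*$. So $\delta_V\le t$ by Theorem 4.3.

Now take $\mathcal Q=\mathcal M$. The face of $\mathcal M$ maximizing $\nu_i$ is the sum of the faces of the summands maximizing $\nu_i$, so its direction space contains $E_i(\nu_i,0)$. By (4), the vertices of all these $k$ faces lie in the cap of $\mathcal V_{\mathcal M}$ of height $D_{\mathcal M}\max_i\|u-\nu_i\|_*$ in direction $u$. This cap affinely spans $\mathcal M$, so its height is at least $\delta_{\mathcal M}$ by Lemma 4.2(1). ∎

**Proof of Corollary 4.7.** Parallel nonzero vectors cannot form a spanning pair, since both faces would be orthogonal to them. So $\theta>0$.

Suppose $\theta\le\pi/2$. We show that $\Theta(a,b)=H_\theta(a,b)$. Choose $\alpha,\beta>0$ with $\alpha+\beta=\theta$ and $a\sin\alpha=b\sin\beta$. The identity
$$\sin^2\theta=\sin^2\alpha+\sin^2\beta+2\sin\alpha\sin\beta\cos\theta$$
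shows that this common value is $H_\theta(a,b)$.

Take a spanning pair at angle $\theta$, and a unit vector $u$ between its two vectors, at angles $\alpha$ and $\beta$ from them. Replace each $\nu_i$ by the projection of $u$ onto its ray. The pair remains spanning, and its distances to $u$ are $\sin\alpha$ and $\sin\beta$. So $\Theta(a,b)\le H_\theta(a,b)$.

If the inequality were strict, some unit vector $u$ and spanning pair would satisfy $\|u-\nu_1\|<\sin\alpha$ and $\|u-\nu_2\|<\sin\beta$. Then $\nu_1,\nu_2$ would be nonzero and at angles less than $\alpha,\beta$ from $u$. Their mutual angle would be less than $\theta$, a contradiction.

The last argument, with $\pi/2$ in place of $\theta$, also gives $\Theta\ge H_{\pi/2}$ in the remaining cases. Now apply Theorem 4.6, noting that $H_\theta(1,1)=\sin(\theta/2)$. ∎

### A.3 Coupled products

Let $Z=\{(\phi_1(v^1),\dots,\phi_k(v^k)):v\in W\}$ be the set of feasible label vectors. The main step is to replace arbitrary label costs by bounded ones that have the same minimizers and a unit gap.

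**Lemma A.1 (Bounded costs).** *There is $M=M(\ell,m,\Delta)\ge1$ with the following property. Suppose that every path in the coupling graph has at most $\ell$ nodes. For any real functions $w_i$ on the labels of the blocks, there are functions $w_i'$ with values in $[-M,M]$ such that $\sum_iw_i'(z^i)$ equals $0$ at the minimizers of $\sum_iw_i(z^i)$ over $Z$, and is at least $1$ on the rest of $Z$.*

We use the Steinitz lemma in the form of [GS80]: vectors in $\mathbb R^m$ of sup norm at most $B$ that sum to zero can be ordered so that every partial sum has sup norm at most $mB$.

**Proof.** Take a depth-first search forest of the coupling graph. Its root paths have at most $\ell$ nodes, and every edge of the graph joins an ancestor to a descendant. The constraints entered by a block form a clique, so they lie on one root path. Attach the block as a leaf below the deepest of them. Then each block enters only its ancestors. A block that enters no constraint has a single label; we give it cost zero and ignore it.

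Fix a minimizer $\bar z\in Z$. A *move* replaces $\bar z^i$ by another label $z$ of block $i$. Its *effect* is $z-\bar z^i$, which has one component in $\mathbb Z^m$ for each constraint. Its *cost* is $w_i(z)-w_i(\bar z^i)$.

A *change* is a set of moves in distinct blocks, and its effect and cost are the corresponding sums. It *respects* $c$ if $c$ holds after the change is applied to $\bar z$. It is *feasible* if it respects all constraints. Feasible changes correspond to the points of $Z$ and have nonnegative cost.

Put $g_0=1$, $g_h=g_{h-1}(2m\Delta g_{h-1}+1)^m$, and $g=g_\ell$.

*Step 1: every feasible change is a disjoint union of feasible changes, each with at most $g$ moves and contained in one tree.*

Let $y^c$ be the effect of the given change on $c$. For each $c$ and coordinate $j$, place $|y^c_j|$ dummy moves directly below $c$. Each has effect $-\operatorname{sign}(y^c_j)$ in coordinate $j$ of $c$ and no other effect. The total effect on every constraint is now zero.

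Give the roots level $\ell$, their constraint children level $\ell-1$, and so on. We claim that the moves below a constraint $c$ of level $h$ split into groups of size at most $g_h$, each with zero effect on every constraint in the subtree of $c$.

By induction, start with the groups of the constraint children, together with singletons for the moves directly below $c$. These have zero effect on all constraints strictly below $c$. Their effects on $c$ have sup norm at most $\Delta g_{h-1}$ and sum to zero. Partition them into inclusion-minimal nonempty families with zero sum. Order each family by the Steinitz lemma. Its nonempty partial sums are distinct by minimality, so it has at most $(2m\Delta g_{h-1}+1)^m$ members. Merging each family proves the claim.

Delete the dummies from the groups obtained at the roots. The effect of each remaining group on any $c$ lies coordinatewise between $0$ and $y^c$. Both $0$ and $y^c$ keep $c$ within its bounds, so each group is feasible.

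*Step 2: a linear system for the new costs.*

Call a change *admissible at a node $x$* if it has between $1$ and $g$ moves, all in the subtree of $x$, and it respects every constraint in that subtree. Its *state* is its size together with the list of its effects on the proper ancestors of $x$, ordered from the root. States belong to a finite set that depends only on $\ell,m,\Delta$.

For a non-root node $x$ and a state $s$ that occurs at $x$, let $\psi_x(s)$ be the least cost of an admissible change with that state. At a root, set $\psi_x(s)=0$. Changes admissible at a root are feasible, so in both cases $\psi_x(s)$ is a lower bound on the cost.

Fix a constraint $c$. An *option* at $c$ is a pair $(x,s)$, where $x$ is a child of $c$ and $s$ occurs at $x$. Its *price* is $\psi_x(s)$. A *selection* is a nonempty set of options with distinct children, whose total size is at most $g$ and whose total effect respects $c$.

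Whether options with distinct children form a selection depends only on the multiset of their states. This multiset also determines a resulting state at $c$. The admissible changes at $c$ are exactly the unions of admissible changes at children whose options form a selection. In particular, a selection with resulting state $r$ has total price at least $\psi_c(r)$.

Call an option *expensive* if at least $g$ options at $c$ with the same state have a strictly smaller price, and *cheap* otherwise. For each state, the cheap options have at most $g$ distinct prices. If some option with that state is expensive, then at least $g$ are cheap, and each cheap one has a strictly smaller price than each expensive one.

Introduce an unknown $\Psi_x(s)$ for each value $\psi_x(s)$, fixed to $0$ at the roots. Introduce also an unknown $\eta_c(s,j)$ for the $j$-th smallest distinct cheap price with state $s$ at $c$. Impose the following conditions at every $c$.

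- **(a)** If $(x,s)$ is cheap and has the $j$-th price, then $\Psi_x(s)=\eta_c(s,j)$. If it is expensive, then $\Psi_x(s)\ge\eta_c(s,j)+1$ for all $j$.
- **(b)** For each selection of cheap options with resulting state $r$, the sum of the corresponding unknowns $\eta_c$ equals $\Psi_c(r)$ if the total price is $\psi_c(r)$, and is at least $\Psi_c(r)+1$ otherwise.

This finite system is feasible, because a large multiple of the original values satisfies it.

*Step 3: the system has a solution bounded in terms of $\ell,m,\Delta$.*

Different trees share no unknowns, so consider one tree. Mark each node with the names of its unknowns, the conditions (a) linking it to its parent, and its own conditions (b). Names are states or pairs $(s,j)$ with $j\le g$, and all coefficients are integers of absolute value at most $g$. So the marks belong to a finite set that depends only on $\ell,m,\Delta$.

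Working upward, whenever two sibling subtrees are isomorphic as marked trees, delete one and leave all remaining marks unchanged. The reduced system is a subsystem, so it is feasible. Each of its solutions extends to the full system by copying values into the deleted subtrees. By induction on the depth, which is at most $\ell+1$, only finitely many reduced marked trees exist. Fix one solution for each feasible one, and let $M\ge1$ bound all their entries in absolute value.

For $\ell=1$ we can be explicit. The conditions (b) involve at most $g(2\Delta+1)^m\le g^2$ unknowns. Their rows are integral with $\ell_1$ norm at most $g$, and their right-hand sides lie in $\{0,1\}$. Take a basic solution of the equations of a minimal face. By Cramer's rule and Hadamard's inequality, its entries have absolute value at most $(g+1)^{g^2}$. The conditions (a) can then be met with $M=(g+1)^{g^2}+1$.

*Step 4: the new costs have the required property.*

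Take the bounded solution. At a block, the state determines the move. Set $w_i'(\bar z^i)=0$, and set $w_i'(z)=\Psi_i(s)$ if the move to $z$ has state $s$. Define the new price of an option $(x,s)$ to be $\Psi_x(s)$.

The *old excess* of a selection or admissible change with state $r$ at $x$ is its old price or cost minus $\psi_x(r)$. Define the *new excess* in the same way, using the new values and $\Psi_x(r)$. Old excesses are nonnegative. We claim that
$$\text{the new excess is }0\text{ if the old excess is }0,\text{ and is at least }1\text{ otherwise.} \tag{5}$$

For selections of cheap options, this follows from (a) and (b). Suppose that a selection contains an expensive option. It has at most $g-1$ other options, so we can replace the expensive one by a cheap option with the same state at an unused child. This gives a selection with the same resulting state. The old price strictly decreases, and by (a) the new price decreases by at least $1$. Repeating, we reach a cheap selection, whose two excesses are nonnegative. So the original selection has positive old excess and new excess at least $1$.

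For admissible changes we use induction from the leaves, where both excesses vanish. At a constraint, the excess of a change is the sum of the excesses of its parts at the children and the excess of their selection. This holds for both the old and the new values, and (5) is preserved under such sums.

At the roots, excess equals cost. So (5) holds for the costs of all feasible changes that have at most $g$ moves and lie in one tree. By Step 1 and additivity, it holds for the costs of all feasible changes. ∎

**Proof of Theorem 4.9.** The vertex set of $\mathcal R$ is $W$. Let $F$ be a nonempty proper face of $\mathcal R$, given as the set of minimizers of $\sum_i\langle u_i,x^i\rangle$. Put
$$w_i(z)=\min\{\langle u_i,v\rangle:\ v\in\mathcal V_i,\ \phi_i(v)=z\}.$$
Since labels are recorded, the function
$$v\mapsto\sum_i\big(\langle u_i,v^i\rangle-w_i(\phi_i(v^i))\big)$$
extends to an affine function on $\mathcal P$. It is nonnegative, so its zero set is a face $G$ of $\mathcal P$. Every label vector in $Z$ is realized by a vertex of $G$. Hence $v\in W$ lies in $F$ if and only if $v\in G$ and its label vector minimizes $\sum_iw_i(z^i)$ over $Z$.

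By Lemma 4.2(3), some affine function $a$ vanishes on $G$, is at least $1$ on the other vertices of $\mathcal P$, and has a linear part of norm at most $1/\delta_{\mathcal P}$.

Take $w_i'$ from Lemma A.1, and let $b(v)=\sum_iw_i'(\phi_i(v^i))$. This function is also affine. Its $i$-th term varies by at most $2M$ on $\mathcal V_i$, so the linear part of that term lies in $2M\,S_{\mathcal V_i}$. By Corollary 4.4, the linear part of $b$ has norm at most $2M/\delta_{\mathcal P}$.

The function $a+b$ vanishes on $F$ and is at least $1$ on $W\setminus F$. For $p\in F$ and $q\in\operatorname{conv}(W\setminus F)$, it follows that
$$1\le(2M+1)\,\|p-q\|/\delta_{\mathcal P}.$$
So the theorem holds with $C=2M+1$. ∎

**Proof of Proposition 4.10.** For part 1, use binary variables $x_j,y_j$ for $0\le j\le\ell$, and put $s_j=x_j+y_j$. For $1\le j\le\ell$, constraint $j$ requires that $s_{j-1}=2$ if and only if $s_j=1$. Constraint $\ell$ also requires $s_\ell\ne2$.

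Each constraint forbids some of the 16 patterns of four bits. A pattern is excluded by one row, which requires the Hamming distance to it to lie between $1$ and $4$. So $m=16$ and $\Delta=1$ suffice, and the coupling graph is a path.

The set $W$ contains $0$ and the two unit vectors with $s_0=1$. For each $j\ge1$, it also contains the two vectors with $s_{j-1}=2$, $s_j=1$ and all other variables zero. Hence $W$ is full-dimensional.

In the sum $\sum_j(-2)^js_j$, each term with $s_j=2$ cancels the next term, and each term with $s_j=1$ and $j\ge1$ is cancelled in this way. So this functional takes only the values $0$ and $1$ on $W$, and it belongs to $S_W$. Its norm is at least $2^\ell$. Thus $\delta_{\mathcal R}\le2^{-\ell}$, whereas $\delta_{\mathcal P}=(2\ell+2)^{-1/2}$.

For part 2, let $\mathcal P\subset\mathbb R^4$ have vertices $\pm e_1+\epsilon(e_3-e_4)$, $\pm e_2$, $\pm e_3$ and $\pm e_4$. For small $\epsilon$ it has the face lattice of the cross-polytope, which is simplicial. So $\delta_{\mathcal P}$ has a positive limit as $\epsilon\to0$. Let $\phi(v)=1+v_3+v_4\in\{0,1,2\}$, and impose $\phi(v)=1$. Then $\mathcal R$ is a tetrahedron with two opposite edges at distance $\sqrt2\,\epsilon$. ∎

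### A.4 Linear rates

**Proof of Proposition 4.11.** Write $V=A\mathcal V_{\mathcal X}$, $z=Ax_t$ and $u=-\nabla\tilde f(z)$. Let $z^*$ be the image of a minimizer, and suppose $h_t=f(x_t)-f^*>0$. Let $\Gamma>0$ be the largest gap of the image of an active vertex.

Lemma 4.2(2), applied to $u/\Gamma$, gives $e\in K_V$ such that $z$ maximizes $u-\Gamma e$ over $\operatorname{conv}V$. Hence $\langle u,z^*-z\rangle\le\Gamma\|z^*-z\|/\alpha$. By strong convexity,
$$h_t\le\langle u,z^*-z\rangle-\tfrac\mu2\|z^*-z\|^2\le\frac{\Gamma^2}{2\mu\alpha^2}.$$
The slopes of the FW and away directions add up to $\Gamma$, and the FW slope is at least $h_t$. So the chosen slope satisfies $\sigma_t\ge\max(\Gamma/2,h_t)$.

We use the notation of Appendix B, with $c_t=LD^2$ in the case of line search. If $\sigma_t/c_t\le\Lambda_t$, smoothness gives a decrease of at least
$$\frac{\sigma_t^2}{2c_t}\ge\frac{\mu\alpha^2}{4LD^2}\,h_t.$$
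Otherwise $f$ is strictly decreasing along the whole allowed segment, and both rules take the step $\Lambda_t$. A FW step then decreases $f$ by at least $\sigma_t/2\ge h_t/2$. This is at least the previous amount, since $\mu\le L$ and $\alpha\le D$. An away step instead removes an active vertex and does not increase $f$.

Only FW steps add active vertices, and they add at most one each. So at most half of the first $t$ steps are of the last kind, and
$$h_t\le\Big(1-\frac{\mu\alpha^2}{4LD^2}\Big)^{t/2}h_0.$$
This gives the iteration bound. The two choices of $\alpha$ come from Theorems 4.6 and 4.9. ∎

### A.5 The feasibility problem

**Proof of Proposition 5.1.** Let $V=\Pi\mathcal V_{\mathcal P}$. Regard $u\in S_V$ as a vector in the range of $\Pi$, so that $\sum_iu^i=0$. Since $\langle u,\Pi v\rangle=\langle u,v\rangle$, the proof of Theorem 4.3 gives
$$E_V(u,1)=\Pi\Big(\prod_iE_i(u^i,1)\Big).$$
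This space is the whole range of $\Pi$. Suppose that vectors $y^i\in E_i(u^i,1)^\perp$ sum to zero. Then $y$ lies in the range of $\Pi$ and is orthogonal to it, so $y=0$. Hence the subspaces $E_i(u^i,1)^\perp$ are independent.

By Lemma 4.2, we can write $u^i=e^i+\nu^i$ with $\|e^i\|\le1/\delta_i$ and $E_i(\nu^i,0)\supseteq E_i(u^i,1)$. The definition of $\tau$ applies to $\nu$, and $\sum_i\nu^i=-\sum_ie^i$. Therefore
$$\|u\|\le\|e\|+\frac1\tau\Big\|\sum_ie^i\Big\|\le\frac2\tau\sum_i\frac1{\delta_i}.$$
By Lemma 4.2(1), the right-hand side bounds $1/\delta_V$. Apply Proposition 4.11 with $A=\Pi$, $\mu=L=1$ and $D^2=\sum_iD_i^2$. ∎

**Proof of Proposition 5.2.** The complements in the definition of $\tau$ are independent only if both faces are the whole segments. They are then two lines at angle $\theta$, so $\tau^2=1-\cos\theta=2\sin^2(\theta/2)$. Also,
$$f(ra,sb)=\tfrac14\big((r-s)^2\cos^2(\theta/2)+(r+s)^2\sin^2(\theta/2)\big).$$
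Thus $f(x_0)=\tau^2/2$. If $x_t=(ra,sb)$ satisfies $f(x_t)\le f(x_0)/4$, then $r+s\le1$, and so $\|x_t-x_0\|^2\ge1/2$.

Since $f$ is $1$-smooth, each Euclidean short step decreases it by at least $\frac12\|x_{j+1}-x_j\|^2$. By Cauchy-Schwarz,
$$\tfrac12\le t\sum_{j<t}\|x_{j+1}-x_j\|^2\le2t\,f(x_0)=t\tau^2 .\qquad∎$$

## B Algorithm

AFW starts at a vertex $x_0$ of $\mathcal X$. It stores $x_t$ as a convex combination of *active* vertices, with positive weights $\gamma_v$. Each iteration proceeds as follows.

1. Find a vertex $v_t$ of $\mathcal X$ that minimizes $\langle\nabla f(x_t),\cdot\rangle$, and an active vertex $a_t$ that maximizes it among the active vertices.
2. Let $d_t$ be whichever of the FW direction $v_t-x_t$ and the away direction $x_t-a_t$ has the larger slope $\sigma_t=\langle-\nabla f(x_t),d_t\rangle$. Stop if $\sigma_t=0$. Set $\Lambda_t=1$ for a FW step and $\Lambda_t=\gamma_{a_t}/(1-\gamma_{a_t})$ for an away step.
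3. Set $x_{t+1}=x_t+\lambda_td_t$, update the weights, and discard the vertices of weight zero.

The step $\lambda_t\in[0,\Lambda_t]$ is chosen by exact line search, or as $\min(\Lambda_t,\sigma_t/c_t)$ for any $c_t\in[L\|Ad_t\|^2,LD^2]$. For (3), the *Euclidean short step* of [IMC+25] is the choice $c_t=\|d_t\|^2$.
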